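# The Exact Constant in Permutation Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Magdon-Ismail and Mertsalov bounded the out-sample error of a binary classifier by the ability of its model to fit permuted labels. Their bound covers two classes, and it has a bias term that need not vanish when the classes are unbalanced. We prove a uniform permutation bound for arbitrary bounded losses, with no such term, and we determine the best possible multiplier for each loss and label distribution. The multiplier is $K$ for $K$ equally likely classes, inversely proportional to the mean absolute deviation of the labels for squared error, and can be infinite for absolute error. The proof uses a Poisson interpolation in place of symmetrization. For least squares on convex symmetric models, we also bound the generalization error by the unmodified permutation estimate, with an expected remainder of order $1/n$.

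## 1 Introduction

A model that fits randomly permuted labels can overfit real ones. We ask how much overfitting on real labels is compatible with a given amount on permuted labels.

Let $D=\{(\mathbf x_i,y_i)\}_{i=1}^n$ be an *iid* sample from $p(\mathbf x,y)$. The labels lie in a set $\mathcal Y$, with marginal distribution $q$ and empirical distribution $\hat q$. A model $\mathcal H$ is a set of maps from inputs to a set $\mathcal A$ of predictions, and $L:\mathcal Y\times\mathcal A\to[0,1]$ is a loss. Write

$$e_{\rm in}(h)=\frac1n\sum_{i=1}^nL(y_i,h(\mathbf x_i)),\qquad e_{\rm out}(h)=\mathbb E\,L(y,h(\mathbf x)),\qquad e_{\rm gen}=e_{\rm out}-e_{\rm in}.$$

We make the usual conventions that suprema can be restricted to countable subfamilies and that all quantities considered are measurable.

For $\pm1$ labels, squared error, and a model closed under negation, Magdon-Ismail and Mertsalov (2011, Theorem 5 and Corollary 4) bound the empirical risk minimizer $g$ as follows. With probability at least $1-\delta$,

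$$e_{\rm out}(g)\le e_{\rm in}(g)+2\hat e_{\rm gen}+4\bar y\,\mathbb E_\pi[\bar g^\pi]+O\Big(\sqrt{\tfrac1n\ln\tfrac2\delta}\Big).\tag{1}$$

Here $g^\pi$ is learned after the labels are shuffled by a uniform permutation $\pi$, bars denote sample means, and the *permutation estimate* $\hat e_{\rm gen}$ is the average optimism of $g^\pi$. They also define the estimate for multi-class and regression problems, but give no bound there.

A toy problem shows that the factor 2 must change. Take ten equally frequent digits, and a model that may choose, separately for each image, between the correct digit and the next one. On the real data, it contains a hypothesis with no in-sample errors that is wrong on every new image. On permuted data it can match only 20% of the labels, against 10% by chance. A measured optimism of 10% thus conceals a true optimism of 100%. We will see that, for ten equally frequent classes, a factor of ten is always enough.

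### 1.1 Our Results

Two predictions $a,b$ are compared through $\Delta_{ab}(y)=L(y,a)-L(y,b)$. Define

$$m_q(\Delta)=\mathbb E_q(\Delta-\mathbb E_q\Delta)_+=\tfrac12\mathbb E_q|\Delta-\mathbb E_q\Delta|,\qquad \kappa(q)=\sup_{a,b:\ \Delta_{ab}\not\equiv0}\frac{\|\Delta_{ab}\|_\infty}{m_q(\Delta_{ab})}.\tag{2}$$

We assume that some $\Delta_{ab}$ is nonzero, so $2\le\kappa(q)\le\infty$. Let $\mathcal Q_{\rm in}$ be the largest optimism of any hypothesis on the permuted data, averaged over permutations. Our main result, Theorem 1, gives with probability at least $1-\delta$

$$\sup_{h\in\mathcal H}e_{\rm gen}(h)\le\kappa(\hat q)\Big(\mathcal Q_{\rm in}+2w_n+7\sqrt{\tfrac1n\ln\tfrac2\delta}\Big).$$

The model is arbitrary. The term $w_n$ does not depend on the model, and it is $O(n^{-1/2})$ for a fixed finite label set and for bounded scalar regression. Theorem 2 shows that $\kappa(q)$ cannot be lowered for *any* loss and *any* label distribution of full support. Some values are as follows.

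| Problem | Best multiplier $\kappa(q)$ |
|---|---|
| Labels $\pm1$ with mean $\mu$ | $2/(1-\mu^2)$ |
| $K$ equally likely classes | $K$ |
| Class probabilities $q_1\le q_2\le\dots\le q_K$ | $1/\big(q_2(1+q_1-q_2)\big)$ |
| Squared error on $[0,1]$ | $2/\mathbb E\lvert y-\mathbb Ey\rvert$ |
| Absolute error on $[0,1]$, continuous labels | $\infty$ |

For two balanced classes this recovers (1), without closure under negation. For two unbalanced classes the new bound tends to zero on every VC-class, whereas (1) need not.

For least squares on a convex symmetric model, with or without weight decay, Theorem 4 bounds the generalization error by $\hat e_{\rm gen}$ itself. With labels in $[-1,1]$ of variance $\sigma^2$,

$$\mathbb E\,e_{\rm gen}(g)\le\frac{C}{\sigma^2}\Big(\mathbb E\,\hat e_{\rm gen}+\frac1n\Big)$$

for an absolute constant $C$. The order $1/\sigma^2$ of the multiplier is optimal.

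**Note to Practitioners.** The multiplier $\kappa(\hat q)$ is computed from the observed labels. To estimate $\mathcal Q_{\rm in}$, subtract from the loss of each prediction its average over those labels, and minimize the resulting risk on one permuted data set (Theorem 3). In unbalanced classification this centering cannot be skipped. The multiplier is a worst case over models, and we have not optimized the numerical constants in the remainders.

**Paper Outline.** After discussing earlier work, we set up the permutation problem and compute $\kappa$. Section 3 proves the uniform bound and its optimality. Section 4 treats least squares.

### 1.2 Related Work

(i) *Statistical methods.* Covariance penalties estimate optimism from the covariance between fitted and observed responses (Efron, 2004). The covariance inflation criterion of Tibshirani and Knight (1999) computes this covariance on permuted responses and rescales it using their variance. Theorem 4 gives a finite-sample guarantee for a statistic of this kind, with random inputs and no noise model.

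(ii) *Bounds.* Rademacher penalties (Koltchinskii, 2001; Bartlett and Mendelson, 2002) attach random signs to the observed losses. Fromont (2007) allows centered exchangeable weights $W$, with multiplier $1/\mathbb E\,W_+$, which is the closest precedent for the denominator in (2). Tolstikhin *et al.* (2015) study weights given by a random split of the sample, and Maillard and Saumard (2026) prove concentration inequalities for general exchangeable weights. These bounds keep each label attached to its input. After a label permutation, the loss is evaluated at different input–label pairs, so another comparison is needed.

Contraction inequalities supply such comparisons for symmetric weights (Meir and Zhang, 2003; Maurer, 2016). We borrow their device of examining two hypotheses at one data point. Comparing jump processes through their generators is also an established method; see Klein *et al.* (2006). The new ingredient is Lemma 5, which needs only first moments and no symmetry. Section 4 uses the offset Rademacher argument of Liang *et al.* (2015).

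(iii) *Sampling methods.* Cross validation refits on subsets of the data (Stone, 1974). Wild refitting uses sign-randomized residuals (Wainwright, 2025), and has a version for random inputs (Hu and Simchi-Levi, 2026). Their guarantees concern different statistics from ours.

**Permutation Methods.** Golland *et al.* (2005) analyze label permutations as significance tests. The closest results to ours are (1) and the companion bound of Magdon-Ismail (2010), both for binary classification. We know of no earlier label-permutation bound for general losses, or determination of its optimal multiplier.

## 2 The Permutation Estimate

### 2.1 Errors for the Random Permutation Problem

We use the definitions of Magdon-Ismail and Mertsalov (2011). For a label distribution $q$, put $L_q(a)=\mathbb E_qL(y,a)$. The errors on the permuted problem are

$$e^\pi_{\rm in}(h)=\frac1n\sum_{i=1}^nL(y_{\pi_i},h(\mathbf x_i)),\qquad e^\pi_{\rm out}(h)=\frac1n\sum_{i=1}^nL_{\hat q}(h(\mathbf x_i)).$$

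Let $e^\pi_{\rm gen}=e^\pi_{\rm out}-e^\pi_{\rm in}$ and $\hat e_{\rm gen}=\mathbb E_\pi e^\pi_{\rm gen}(g^\pi)$. Every fixed $h$ has $\mathbb E_\pi e^\pi_{\rm gen}(h)=0$, and every constant $h$ has $e^\pi_{\rm gen}(h)=0$. For squared error, expanding the squares gives

$$e^\pi_{\rm gen}(h)=\frac2n\sum_{i=1}^n(y_{\pi_i}-\bar y)h(\mathbf x_i).\tag{3}$$

### 2.2 Computing the Multiplier

**Lemma 1.** *The values of $\kappa(q)$ are those tabulated in Section 1.1, where classification uses the 0–1 loss and regression uses $\mathcal Y=\mathcal A=[0,1]$.*

*Proof.* For classes $a<b$, we have $\Delta_{ab}(y)=\mathbf 1[y=b]-\mathbf 1[y=a]$. Its norm is 1 and its mean is $q_b-q_a\ge0$, so
$$m_q(\Delta_{ab})=q_b(1+q_a-q_b).$$
This is smallest when $a=1$. If $b>2$, then $q_b\in[q_2,\,1+q_1-q_2]$, and the concave function $t(1+q_1-t)$ has equal values at the ends of that interval. Hence $b=2$ is optimal. This gives the third row, of which the first two are special cases.

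For squared error, $\Delta_{ab}(y)=(a-b)(a+b-2y)$. Thus
$$\|\Delta_{ab}\|_\infty=|a-b|\max\{a+b,\,2-a-b\},\qquad m_q(\Delta_{ab})=|a-b|\,\mathbb E|y-\mathbb Ey|.$$
The supremum of the maximum over $a\ne b$ is 2.

For absolute error, $\Delta_{0t}$ has norm $t$ and equals $t$ on $[t,1]$. Therefore $m_q(\Delta_{0t})\le t-\mathbb E_q\Delta_{0t}\le2t\,q([0,t))$. Let $t\downarrow0$. ∎

## 3 Uniformly Bounding the Out-Sample Error

We use the following form of the bounded differences inequality.

**Lemma 2** (McDiarmid, 1989). *Let $Z$ be a function of $n$ independent variables that changes by at most $c/n$ when one variable is replaced. With probability at least $1-\delta$,*
$$Z\le\mathbb EZ+c\sqrt{\tfrac1{2n}\ln\tfrac1\delta}.$$

### 3.1 Centered Permutation Complexity

Define
$$\mathcal Q^\pi=\sup_{h\in\mathcal H}e^\pi_{\rm gen}(h),\qquad \mathcal Q_{\rm in}=\mathbb E_\pi\mathcal Q^\pi\ge0,\qquad \mathcal Q_{\rm out}=\mathbb E_D\mathcal Q_{\rm in}.$$
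Computing $\mathcal Q^\pi$ amounts to empirical risk minimization with the centered loss $L(y,a)-L_{\hat q}(a)$. If $g^\pi$ minimizes the uncentered error $e^\pi_{\rm in}$, the definitions give

$$\hat e_{\rm gen}\le\mathcal Q_{\rm in}\le\hat e_{\rm gen}+\sup_aL_{\hat q}(a)-\inf_aL_{\hat q}(a).\tag{4}$$

We first relate permuted labels to independent ones. Let $y'_1,\dots,y'_n$ be drawn *iid* from $q$, independently of $D$, and set
$$\mathcal B=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_{i=1}^n\big(L_q(h(\mathbf x_i))-L(y'_i,h(\mathbf x_i))\big).$$
With $\rho(y,y')=\sup_a|L(y,a)-L(y',a)|$, the cost of matching the two label samples is
$$W=\min_\alpha\frac1n\sum_{i=1}^n\rho(y'_i,y_{\alpha_i}),\qquad w_n=\mathbb EW,$$
where $\alpha$ ranges over permutations.

**Lemma 3.** $\mathcal B\le\mathcal Q_{\rm out}+2w_n$.

*Proof.* Let $\alpha$ attain the minimum, and let $\tau$ be an independent uniform permutation. The labels $y'_{\tau_i}$ are *iid* from $q$ and independent of $D$, so they may be used in $\mathcal B$. Conditionally on both samples, $\pi=\alpha\circ\tau$ is uniform. For every $h$,
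$$\frac1n\sum_i\big|L(y'_{\tau_i},h(\mathbf x_i))-L(y_{\pi_i},h(\mathbf x_i))\big|\le W.$$
Also, for every $a$,
$$|L_q(a)-L_{\hat q}(a)|=\Big|\mathbb E\Big[\frac1n\sum_i\big(L(y'_i,a)-L(y_{\alpha_i},a)\big)\,\Big|\,D\Big]\Big|\le\mathbb E[W\mid D].$$
The supremum defining $\mathcal B$ is therefore at most $\mathcal Q^\pi+W+\mathbb E[W\mid D]$. Take expectations. ∎

**Lemma 4.** *If there are $K$ labels, then $w_n\le\sqrt{(K-1)/(2n)}$. If $\mathcal Y=[0,1]$ and $L$ is $\lambda$-Lipschitz in $y$, then $w_n\le\lambda/\sqrt{2n}$.*

*Proof.* In the first case, match equal labels whenever possible. Then $W\le\frac12\sum_k|\hat q_k-\hat q'_k|$, where $\hat q'$ is the empirical distribution of the $y'_i$. By Cauchy–Schwarz,
$$w_n\le\frac12\sum_k\sqrt{2q_k(1-q_k)/n}\le\sqrt{(K-1)/(2n)}.$$
In the second case, match in sorted order. This gives $W\le\lambda\int_0^1|\hat q([0,t])-\hat q'([0,t])|\,dt$, and the integrand has second moment at most $1/(2n)$. ∎

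### 3.2 Bound for the Out-Sample Error

Write $\Phi=\sup_{h\in\mathcal H}e_{\rm gen}(h)$.

**Theorem 1.** *For every loss with values in $[0,1]$, every distribution $p$, and every model $\mathcal H$,*
$$\mathbb E\Phi\le\kappa(q)\Big(\mathcal Q_{\rm out}+2w_n+\frac3{4\sqrt n}\Big).\tag{5}$$
*Moreover, for $0<\delta<1$, with probability at least $1-\delta$,*
$$\Phi\le\min\{\kappa(q),\kappa(\hat q)\}\Big(\mathcal Q_{\rm in}+2w_n+7\sqrt{\tfrac1n\ln\tfrac2\delta}\Big).\tag{6}$$

#### 3.2.1 Proof of Theorem 1

Suppose first that $\mathcal H$ is finite and $\kappa=\kappa(q)<\infty$. We work with vectors indexed by $\mathcal H$, and write $F(u)=\max_hu_h$. For $z=(\mathbf x,y)\sim p$ and an independent $y'\sim q$, define
$$\ell_h(z)=L(y,h(\mathbf x)),\qquad e_h=e_{\rm out}(h),\qquad \xi_h=\kappa\big(L_q(h(\mathbf x))-L(y',h(\mathbf x))\big).$$
The next lemma compares one real example with one randomly labeled example.

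**Lemma 5.** *Let $u\in\mathbb R^{\mathcal H}$, and let $h^*$ be any index with $u_{h^*}=F(u)$. Then*
$$\mathbb EF(u-\ell(z))+e_{h^*}\le\mathbb EF(u+\xi).$$

*Proof.* Fix $z=(\mathbf x,y)$ and $h\in\mathcal H$. Put $\Delta=\Delta_{ab}$, with $a=h^*(\mathbf x)$ and $b=h(\mathbf x)$. Since $u_{h^*}\ge u_h$,
$$F(u+\xi)\ge u_h+\max\{\xi_{h^*},\xi_h\}=u_h+\xi_{h^*}+\kappa\big(\Delta(y')-\mathbb E_q\Delta\big)_+.$$
Average over $y'$. We have $\mathbb E_{y'}\xi_{h^*}=0$, and (2) gives $\kappa\,m_q(\Delta)\ge\Delta(y)$. Hence
$$\mathbb E_{y'}F(u+\xi)\ge u_h+\Delta(y)=u_h-\ell_h(z)+\ell_{h^*}(z).$$
Maximize over $h$, and then average over $z$. ∎

The term $e_{h^*}$ is the rate at which $F$ grows when $u$ moves in the direction $e$. To use it, we let examples arrive in continuous time.

**Lemma 6.** $\displaystyle\mathbb E\Phi\le\kappa\mathcal B+\frac{\kappa+1}{2\sqrt n}$.

*Proof.* Take mutually independent copies $z_1,z_2,\dots$ of $z$ and $\xi^1,\xi^2,\dots$ of $\xi$. For $0\le t\le n$, define
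$$U_{jk}(t)=te-\sum_{i\le j}\ell(z_i)+\sum_{i\le k}\xi^i,\qquad A_{jk}(t)=\mathbb EF(U_{jk}(t)).$$
The function $A_{jk}$ is convex and 1-Lipschitz. Its right derivative is $A'_{jk}(t)=\mathbb Ee_{h^*}$, where $h^*$ is a maximizing index of $U_{jk}(t)$, with ties broken toward the largest $e_h$. Applying Lemma 5 conditionally on $U_{jk}(t)$ gives

$$A'_{jk}(t)+A_{j+1,k}(t)\le A_{j,k+1}(t).\tag{7}$$

Let $\nu_j(t)=\exp(-t)\,t^j/j!$, and put
$$\varphi(t)=\sum_{j,k\ge0}\nu_j(t)\nu_k(n-t)A_{jk}(t).$$
We have $\nu'_j=\nu_{j-1}-\nu_j$, with $\nu_{-1}=0$. Since $\nu_j(t)\le n^j/j!$ and $|A_{jk}(t)|\le n+j+\kappa k$, the Lipschitz constants of the summands are summable. Thus $\varphi$ is Lipschitz, and its right derivative can be taken term by term. Shifting indices and using (7),
$$\varphi'(t)=\sum_{j,k\ge0}\nu_j(t)\nu_k(n-t)\big(A'_{jk}(t)+A_{j+1,k}(t)-A_{j,k+1}(t)\big)\le0.$$
So $\varphi(n)\le\varphi(0)$. With $N$ an independent Poisson variable of mean $n$, this reads

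$$\mathbb EF\Big(ne-\sum_{i\le N}\ell(z_i)\Big)\le\mathbb EF\Big(\sum_{i\le N}\xi^i\Big).\tag{8}$$

Because $0\le\ell_h\le1$, the left side of (8) is at least $n\mathbb E\Phi-\mathbb E(N-n)_+$.

The sequence $k\mapsto\mathbb EF(\sum_{i\le k}\xi^i)$ is nondecreasing by Jensen's inequality. Its increments are at most $\kappa$, and its value at $n$ is $n\kappa\mathcal B$. The right side of (8) is therefore at most $n\kappa\mathcal B+\kappa\,\mathbb E(N-n)_+$.

Finally, $\mathbb E(N-n)_+=\frac12\mathbb E|N-n|\le\sqrt n/2$. ∎

Monotone convergence extends Lemma 6 to countable models. Lemma 3 and $\kappa\ge2$ then give (5), which is trivial if $\kappa=\infty$.

To prove (6), set
$$\gamma=1/\kappa(q),\qquad \hat\gamma=1/\kappa(\hat q),\qquad \beta=\sqrt{\tfrac1{2n}\ln\tfrac2\delta}.$$
Replacing one example changes $\Phi$ by at most $1/n$. It affects at most two of the $n$ terms of $e^\pi_{\rm in}(h)$, and at most $2n-1$ of the $n^2$ terms of
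$$e^\pi_{\rm out}(h)=\frac1{n^2}\sum_{i,j}L(y_j,h(\mathbf x_i)).$$
Hence it changes $\mathcal Q_{\rm in}$ by at most $4/n$. Since $\gamma\le\frac12$, Lemma 2 applies to $\gamma\Phi-\mathcal Q_{\rm in}$ with $c=\frac92$. By (5), with probability at least $1-\delta/2$,

$$\gamma\Phi\le\mathcal Q_{\rm in}+2w_n+\frac3{4\sqrt n}+\frac92\beta.\tag{9}$$

This also holds when $\gamma=0$.

Next fix a nonzero $\Delta_{ab}$, and let $\Delta=\Delta_{ab}/\|\Delta_{ab}\|_\infty$. Then
$$\hat\gamma\le m_{\hat q}(\Delta)\le\frac1{2n}\sum_i|\Delta(y_i)-\mathbb E_q\Delta|+\frac12|\mathbb E_{\hat q}\Delta-\mathbb E_q\Delta|.$$
The last expression has mean at most $m_q(\Delta)+1/(2\sqrt n)$, and it satisfies Lemma 2 with $c=2$. Therefore
$$\mathbb P\Big[\hat\gamma>m_q(\Delta)+\frac1{2\sqrt n}+2\beta\Big]\le\frac\delta2.$$
Choose pairs $(a,b)$ along which $m_q(\Delta)$ decreases to $\gamma$. The displayed events increase, so with probability at least $1-\delta/2$,

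$$\hat\gamma\le\gamma+\frac1{2\sqrt n}+2\beta.\tag{10}$$

If $\Phi<0$, then (6) is immediate. Otherwise $0\le\Phi\le1$, and (9) and (10) give
$$\max\{\gamma,\hat\gamma\}\,\Phi\le\mathcal Q_{\rm in}+2w_n+\frac5{4\sqrt n}+\frac{13}2\beta.$$
Since $\ln(2/\delta)\ge\ln2$, the last two terms total at most $7\sqrt{\frac1n\ln\frac2\delta}$. ∎

Substituting Lemmas 1 and 4, together with (3) and (4), gives the following cases. For the first, use $L(y,a)=(y-a)^2/4$ and multiply by 4.

**Corollary 1.** *Put $\varepsilon=\sqrt{\frac1n\ln\frac2\delta}$. For real labels, put*
$$\mathcal P^\circ=\mathbb E_\pi\sup_{h\in\mathcal H}\frac1n\sum_i(y_{\pi_i}-\bar y)h(\mathbf x_i).$$
*Each of the following holds with probability at least $1-\delta$, a zero denominator making the bound vacuous.*

*(a) For $\pm1$ labels and predictions, with squared error,*
$$\sup_he_{\rm gen}(h)\le\frac4{1-\bar y^2}\,(\mathcal P^\circ+18\varepsilon).$$

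*(b) For $K$ equally likely classes, with 0–1 loss and $\hat e_{\rm gen}$ computed by empirical risk minimization,*
$$\sup_he_{\rm gen}(h)\le K\hat e_{\rm gen}+K\Big(\max_k\hat q_k-\min_k\hat q_k+\sqrt{2K/n}+7\varepsilon\Big).$$

*(c) For labels and predictions in $[0,1]$, with squared error,*
$$\sup_he_{\rm gen}(h)\le\frac4{\frac1n\sum_i|y_i-\bar y|}\,(\mathcal P^\circ+6\varepsilon).$$

### 3.3 Optimality of the Multiplier

Say that $q$ has *full support* if each $\|\Delta_{ab}\|_\infty$ equals the essential supremum of $|\Delta_{ab}|$ under $q$. This holds when there are finitely many labels, all of positive probability. It also holds when the loss is continuous in $y$ and $q$ charges every nonempty open set.

**Theorem 2.** *Fix a loss, a label distribution $q$ of full support, and $0<c<\kappa(q)$. There is $\eta>0$ with the following property. For each $n$, one can choose a distribution with label marginal $q$, a finite model, and an empirical risk minimizer $g$, so that*
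$$\mathbb P\big[e_{\rm gen}(g)\ge c\,\mathcal Q_{\rm in}+\eta\big]\to1\qquad(n\to\infty).$$

*Proof.* By (2) and full support, there are $a,b$ and $d>c\,m_q(\Delta_{ab})$ such that $|\Delta_{ab}|\ge d$ with positive probability. Exchanging $a$ and $b$ if needed, the set $S=\{y:\Delta_{ab}(y)\ge d\}$ has $q(S)>0$. Write $\Delta=\Delta_{ab}$.

Draw $y\sim q$. If $y\notin S$, set $\mathbf x=0$. Otherwise draw $\mathbf x$ uniformly from $\{1,\dots,n^2\}$. Let $\mathcal H$ consist of all maps into $\{a,b\}$ with $h(0)=a$. Let $g$ predict $b$ at the observed nonzero inputs and $a$ elsewhere. Since $b$ is the better prediction on $S$, the hypothesis $g$ minimizes the in-sample error. Moreover,
$$e_{\rm out}(g)\ge L_q(a)-\frac1n,\qquad e_{\rm in}(g)\le L_{\hat q}(a)-d\,\hat q(S).$$

Comparing any $h\in\mathcal H$ with the constant hypothesis $a$ gives
$$e^\pi_{\rm gen}(h)=\frac1n\sum_{i:\,h(\mathbf x_i)=b}\big(\Delta(y_{\pi_i})-\mathbb E_{\hat q}\Delta\big)\le\frac1n\sum_{i:\,y_i\in S}\big(\Delta(y_{\pi_i})-\mathbb E_{\hat q}\Delta\big)_+.$$
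Thus $\mathcal Q_{\rm in}\le\hat q(S)\,m_{\hat q}(\Delta)$. By the law of large numbers, $e_{\rm gen}(g)-c\mathcal Q_{\rm in}$ is bounded below by a variable that converges in probability to $q(S)(d-c\,m_q(\Delta))>0$. Take $\eta$ to be half of this limit. ∎

Consequently, when $q$ has full support and $w_n\to0$, the number $\kappa(q)$ is the least multiplier that works for all problems with label marginal $q$, up to a vanishing remainder. If $\kappa(q)=\infty$, no finite multiplier works. Since $\hat e_{\rm gen}\le\mathcal Q_{\rm in}$, the lower bound also applies to the permutation estimate.

**Remarks.** *Centering is necessary.* The bias term in (1) cannot simply be deleted, whatever constant replaces 2. Give the inputs $-1$ and $0$ probabilities $0.1$ and $0.85$, and spread the remaining $0.05$ uniformly over $\{1,\dots,n^2\}$. Let $y=-1$ exactly when $\mathbf x=-1$. Let $\mathcal H$ contain the constant $+1$, every $h$ with $h(-1)=-1$ and $h(0)=+1$, and their negations.

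On permuted data, with probability tending to one, the constant $+1$ has error rate $0.1+o(1)$, and every other hypothesis has error rate at least $0.175-o(1)$. Hence $\hat e_{\rm gen}\to0$ in probability. On the real data, the empirical risk minimizer that predicts $-1$ at unseen inputs has no in-sample errors, and its out-sample error rate tends to $0.05$.

*The leading term can be smaller than the Rademacher penalty.* Take binary labels with 0–1 loss and distinct inputs, and suppose a fraction $f\in(\frac12,1)$ of the labels is positive. Let $\mathcal H$ allow at most $k$ positive predictions, where $k/n\to\theta\in(0,\frac12)$. Then $\mathcal Q_{\rm in}=2(1-f)k/n$, so $\kappa(\hat q)\mathcal Q_{\rm in}\to\theta/f$. For independent uniform signs $r_i$, the Rademacher penalty is
$$\frac2n\mathbb E_r\sup_h\sum_ir_iL(y_i,h(\mathbf x_i))=\frac2n\mathbb E\min\{k,\mathrm{Bin}(n,\tfrac12)\}\to2\theta.$$
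So Theorem 1 cannot be obtained by bounding that penalty from above.

### 3.4 Concentration and VC-Classes

The next statement is an application of the permutation martingale of Maurey (1979). It makes Theorem 1 usable with one learning episode.

**Theorem 3.** *Fix $D$. With probability at least $1-\delta$ over $\pi$,*
$$\mathcal Q_{\rm in}\le\mathcal Q^\pi+\sqrt{\tfrac2n\ln\tfrac1\delta}.$$
*If $\mathcal H$ has $M$ distinct restrictions to the inputs of $D$, then $\mathcal Q_{\rm in}\le\sqrt{2\ln M/n}$.*

*Proof.* Let $Z(\pi)$ be either $\mathcal Q^\pi$ or $e^\pi_{\rm gen}(h)$ for a fixed $h$. Swapping two entries of $\pi$ changes $Z$ by at most $2/n$. Reveal the entries in order. Given the first $i-1$, the conditional laws corresponding to two values of $\pi_i$ are coupled by swapping those values. Each martingale increment therefore lies, conditionally, in an interval of length $2/n$. Hoeffding's lemma gives
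$$\mathbb E\exp(t(Z-\mathbb EZ))\le\exp(t^2/2n)\qquad(t\in\mathbb R).$$
The first claim is the resulting Chernoff bound. For the second, Jensen's inequality gives $\exp(t\mathcal Q_{\rm in})\le M\exp(t^2/2n)$, and we optimize over $t>0$. ∎

For a VC-class, $M$ grows polynomially in $n$, so Corollary 1(a) tends to zero whenever both labels have positive probability. In contrast, the two middle terms of (1) sum to $4\,\mathbb E_\pi\max_h\frac1n\sum_iy_{\pi_i}h(\mathbf x_i)$. This is at least $4|\bar y|$ if the model contains the constants.

## 4 The Permutation Estimate for Least Squares

In regression, $\hat e_{\rm gen}$ can be much smaller than $\mathcal Q_{\rm in}$, since least squares does not maximize covariance. We now show that this smaller quantity suffices for convex models.

In this section the loss is $(y-a)^2$, without normalization. Labels lie in $[-1,1]$, with variance $\sigma^2>0$ and sample variance $s_y^2=\frac1n\sum_i(y_i-\bar y)^2$. Let $\mathcal F$ be a convex set of functions bounded by 1, closed under negation. Let $\Omega$ be a nonnegative quadratic form on its span, such as zero or a weight decay penalty. The learner returns $g=\hat b+\hat f$, where $(\hat b,\hat f)$ minimizes
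$$e_{\rm in}(b+f)+\Omega(f)\qquad\text{over }b\in\mathbb R,\ f\in\mathcal F.$$
The same learner defines $g^\pi$ and $\hat e_{\rm gen}$. We assume these minima are attained, as is the one with $e_{\rm out}$ in place of $e_{\rm in}$.

**Theorem 4.** *There is an absolute constant $C$ such that*
$$\mathbb E\,e_{\rm gen}(g)\le\frac C{\sigma^2}\Big(\mathbb E\,\hat e_{\rm gen}+\frac1n\Big),$$
*and, with probability at least $1-\delta$, either $s_y=0$ or*
$$e_{\rm out}(g)\le e_{\rm in}(g)+\frac C{s_y^2}\,\hat e_{\rm gen}+C\sqrt{\tfrac1n\ln\tfrac2\delta}.$$

### 4.1 From Permuted Labels to Random Signs

Identify functions with their values on the sample inputs. Write $\langle u,v\rangle=\frac1n\sum_i(u_i-\bar u)(v_i-\bar v)$ for the sample covariance, and define
$$T(v)=\langle v,v\rangle+\Omega(v),\qquad \psi(u)=\sup_{v\in\mathcal F}\{2\langle u,v\rangle-T(v)\}.$$
The function $\psi$ is convex and even, it is unchanged by adding a constant to $u$, and $0\le\psi(u)\le\langle u,u\rangle$. In particular, $\psi(tu)$ is nondecreasing in $t\ge0$. We also have

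$$\psi(tu)\le t^2\psi(u)\quad(t\ge1),\qquad \tfrac12\big(\psi(u+u')+\psi(u-u')\big)\le\psi(u)+\psi(u').\tag{11}$$

For the first inequality, use $v/t\in\mathcal F$. For the second, use $(v\pm v')/2\in\mathcal F$ and the identity
$$T(v)+T(v')=2T\big(\tfrac{v+v'}2\big)+2T\big(\tfrac{v-v'}2\big).$$

Below, $\mathbf r$ is a vector of $n$ independent uniform signs.

**Lemma 7.** *If $V\in\mathbb R^n$ has zero sum and $d=\frac1n\sum_i|V_i|$, then $\mathbb E_{\mathbf r}\psi(d\,\mathbf r/4)\le\mathbb E_\pi\psi(V^\pi)$.*

*Proof.* Assume $V\neq0$, and condition on the number $k$ of positive signs. If $k\in\{0,n\}$, then $\psi(d\,\mathbf r/4)=0$.

Otherwise, place the $k$ largest entries of $V$ in random order at the positive signs, and the remaining entries in random order at the negative signs. Averaged over $\mathbf r$, this arrangement is a uniform permutation of $V$. Let $s\ge0$ be the sum of the $k$ largest entries. Given $\mathbf r$, the arrangement has mean $s/k$ at positive signs and $-s/(n-k)$ at negative signs. Up to an additive constant, its mean is $t\mathbf r$, where
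$$t=\frac12\Big(\frac sk+\frac s{n-k}\Big).$$

The positive entries of $V$ sum to $nd/2$, and the others sum to $-nd/2$. If at least $k$ entries are positive, then $s/k$ is at least their average, so $s/k\ge d/2$. Otherwise the same argument on the nonpositive entries gives $s/(n-k)\ge d/2$. Hence $t\ge d/4$, and Jensen's inequality completes the proof. ∎

**Lemma 8.** *Put $R(D)=\mathbb E_{\mathbf r}\psi(4\mathbf r)$. For every data set, $s_y^2R(D)\le3584\,\hat e_{\rm gen}$.*

*Proof.* After optimizing the intercept, the objective on permuted data is $s_y^2-2\langle\mathbf y^\pi,f\rangle+T(f)$. Its minimizer $f^\pi$ therefore attains $\psi(\mathbf y^\pi)$. By (3),
$$0\le\mathbb E_\pi\psi(\mathbf y^\pi)\le2\,\mathbb E_\pi\langle\mathbf y^\pi,f^\pi\rangle=\hat e_{\rm gen}.$$

Assume $s_y>0$, and let $N=\lceil1/s_y^2\rceil\le2/s_y^2$. With independent uniform permutations $\pi^k$ and signs $\epsilon_k$, set
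$$V=\sum_{k=1}^N\epsilon_k(\mathbf y^{\pi^k}-\bar y\mathbf 1).$$
Repeated use of the second inequality in (11) gives $\mathbb E\psi(V)\le N\hat e_{\rm gen}$.

The vector $V$ is exchangeable and has zero sum. Its first coordinate is a sum of independent symmetric variables bounded by 2. With $\omega=Ns_y^2\ge1$,
$$\mathbb EV_1^2=\omega,\qquad \mathbb EV_1^4\le3\omega^2+4\omega\le7\omega^2.$$
Hölder's inequality gives
$$\mathbb E|V_1|\ge\frac{(\mathbb EV_1^2)^{3/2}}{(\mathbb EV_1^4)^{1/2}}\ge\frac1{\sqrt7}.$$

Apply Lemma 7 conditionally on $V$, and then Jensen's inequality to the random scale $\frac1n\sum_i|V_i|$. We obtain
$$\mathbb E_{\mathbf r}\psi\big(\mathbf r/(4\sqrt7)\big)\le\mathbb E\psi(V)\le N\hat e_{\rm gen}.$$
The first inequality in (11), with $t=16\sqrt7$, now gives $R(D)\le1792N\hat e_{\rm gen}$. ∎

### 4.2 Proof of Theorem 4

The reduction to $R(D)$ follows the offset argument of Liang *et al.* (2015). We use the contraction lemma of Meir and Zhang (2003): if $|A_i(\theta)-A_i(\theta')|\le|B_i(\theta)-B_i(\theta')|$ for all $i,\theta,\theta'$, then for any function $G$,
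$$\mathbb E_{\mathbf r}\sup_\theta\Big\{G(\theta)+\sum_ir_iA_i(\theta)\Big\}\le\mathbb E_{\mathbf r}\sup_\theta\Big\{G(\theta)+\sum_ir_iB_i(\theta)\Big\}.$$

An optimal intercept is a mean of $y-f(\mathbf x)$, so we may restrict to $|b|\le2$. Predictions then lie in $[-3,3]$, where the loss is 8-Lipschitz and at most 16.

Let $g^*=b^*+f^*$ minimize the penalized out-sample error. For $h=b+f$, put
$$\phi=h-g^*,\qquad \ell=(h-y)^2-(g^*-y)^2.$$
Write $P$ and $P_n$ for population and sample averages. Both penalized objectives are quadratic and are minimized over a convex set. Adding their first-order optimality conditions gives, at $h=g$,
$$(P-P_n)\ell\ge P\phi^2+P_n\phi^2+2\Omega(f-f^*).$$
It follows that $e_{\rm gen}(g)-e_{\rm gen}(g^*)\le Z$, where
$$Z=\sup_{|b|\le2,\ f\in\mathcal F}\big\{2(P-P_n)\ell-P\phi^2-P_n\phi^2-2\Omega(f-f^*)\big\}.$$

By Jensen's inequality, replacing $P$ with the average over an independent ghost sample can only increase $\mathbb EZ$. Swapping corresponding examples of the two samples leaves the sum of the quadratic terms unchanged. Introduce random swaps, split the supremum in two, and apply contraction:
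$$\begin{aligned}
\mathbb EZ&\le2\,\mathbb E\sup_{b,f}\Big\{\frac2n\sum_ir_i\ell(\mathbf x_i,y_i)-P_n\phi^2-\Omega(f-f^*)\Big\}\\
&\le2\,\mathbb E\sup_{b,f}\Big\{\frac{16}n\sum_ir_i\phi(\mathbf x_i)-P_n\phi^2-\Omega(f-f^*)\Big\}.
\end{aligned}$$
Set $v=(f-f^*)/2\in\mathcal F$. On the sample, $\phi=\bar\phi+2(v-\bar v)$. The last expression in braces equals
$$16\bar r\bar\phi-\bar\phi^2+4\big(2\langle4\mathbf r,v\rangle-T(v)\big)\le64\bar r^2+4\psi(4\mathbf r).$$
Therefore

$$\mathbb EZ\le8\,\mathbb ER(D)+\frac{128}n.\tag{12}$$

For the first claim, let $\mu=\mathbb Ey$ and write $s_y^2=P_n(y-\mu)^2-(\bar y-\mu)^2$. Since $\mathbb E(y-\mu)^4\le4\sigma^2$, Chebyshev's and Markov's inequalities give
$$\mathbb P[s_y^2<\sigma^2/2]\le\frac{64}{n\sigma^2}+\frac4n\le\frac{68}{n\sigma^2}.$$
Use $R(D)\le16$ on this event and Lemma 8 on its complement. As $\hat e_{\rm gen}\ge0$,
$$\mathbb ER(D)\le\frac{7168}{\sigma^2}\,\mathbb E\hat e_{\rm gen}+\frac{1088}{n\sigma^2}.$$
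The first claim follows from (12) and $\mathbb Ee_{\rm gen}(g^*)=0$.

For the second claim, consider $e_{\rm gen}(g^*)+Z-8R(D)$. By (12), its mean is at most $128/n$. Replacing one example changes $e_{\rm gen}(g^*)$, $Z$ and $R(D)$ by at most $16/n$, $100/n$ and $36/n$, respectively. Lemma 2 gives, with probability at least $1-\delta$,
$$e_{\rm gen}(g)\le8R(D)+\frac{128}n+404\sqrt{\tfrac1{2n}\ln\tfrac1\delta}.$$
Now apply Lemma 8. ∎

**Remark.** The order $1/\sigma^2$ is necessary for every label distribution. Let $\mathbf x$ be uniform on $n^3$ points and independent of $y$. Let $\mathcal F$ contain all functions into $[-1,1]$, and take $\Omega=0$. With probability tending to one the sample inputs are distinct, so the learner interpolates and $\hat e_{\rm gen}=2s_y^2$. One minimizer predicts, at every unseen input, the endpoint of $[-1,1]$ farther from $\mu$. Its generalization error is at least $1-o(1)$. Any valid multiplier is thus at least $1/(2\sigma^2)$.

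## 5 Discussion

Permuting the labels reveals only the variation of $\Delta_{ab}$ around its mean, while overfitting the real labels can exploit its largest value. Theorems 1 and 2 show that the ratio of these two quantities is exactly the worst-case cost of validating by permutation. The factor 2 for balanced binary classification is the smallest value this cost can take.

Our optimality statements concern the multiplier. We do not claim that the remainder in (6) has the best dependence on $\kappa$ or on the number of classes. For two balanced classes, its numerical constant is larger than the one stated by Magdon-Ismail and Mertsalov. The best absolute constant in Theorem 4 also remains to be found.
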